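# One Inequality, Two Comparators: A Short Proof that Extra-Gradient and Optimistic Gradient Descent Converge in Iterates as $o(1/\sqrt T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antonakopoulos, Farina and Cevher showed that the last iterates of the extra-gradient and optimistic gradient methods have gap $o(1/\sqrt T)$ on every monotone Lipschitz variational inequality, with constant or AdaGrad-type step sizes. We give a short, self-contained proof that treats both methods and both step size policies at once. The classical one-step regret inequality, evaluated at a solution, shows that a squared residual is summable. We observe that the same inequality, evaluated at the current iterate, makes this residual decrease up to a controlled error. No sum-of-squares identity or separate Lyapunov computation is needed.

## 1. Introduction

Monotone variational inequalities (VIs) include convex minimization, convex-concave saddle-point problems and two-player zero-sum games. The standard first-order methods for them are Korpelevich's extra-gradient method (EG) [9] and Popov's optimistic method (OGDA) [11]. At a fixed horizon $T$, the worst-case gap of their last iterate has order $1/\sqrt T$ [3, 6]. On a fixed problem the rate is better, and two earlier results are the points of comparison for this paper.

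- Antonakopoulos, Farina and Cevher [1, Theorems 3 and 4] obtained the rate $o(1/\sqrt T)$, with a further logarithmic gain along a subsequence. Their result covers both methods, with constant or adaptive steps. Following Cai, Oikonomou and Zheng [3], they control the tangent residual through one sum-of-squares identity per method, and check both identities by computer algebra.
- Upadhyaya, Latafat and Giselsson [15] gave a proof by hand for EG with a constant step. They introduce a three-term Lyapunov function and prove its decrease and its summability by two separate computations. A recent preprint [4, Appendix E] relates this function and its descent inequality to the regularized gap function.

**Contributions.** We reprove the theorems of [1] in full, starting from the following observation.

*The decrease of the residual follows from the classical regret inequality by taking the current iterate as the comparator.*

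This simplifies the analysis in three ways.

1. The decrease, which is the hard step in [1, 3], takes a few lines. It reuses the inequality that is needed for summability anyway.
2. A single argument covers EG and OGDA, with constant or adaptive steps. The only fact about constraints that it uses is the defining inequality of the Euclidean projection.
3. All four limits claimed in [1] follow from one statement: the squared gaps are bounded by a non-increasing summable sequence.

## 2. Problem Setup and Notation

### 2.1. The Variational Inequality Problem

Let $\mathcal X\subseteq\mathbb R^n$ be non-empty, closed and convex, possibly unbounded, and let $\Pi$ be the Euclidean projection onto it. The problem is to

$$\text{find } x^*\in\mathcal X \text{ with } \langle \mathcal A(x^*),u-x^*\rangle\ge0\ \text{ for all } u\in\mathcal X. \tag{VI}$$

The operator $\mathcal A:\mathcal X\to\mathbb R^n$ satisfies, for some $L>0$ and all $u,v\in\mathcal X$:

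- *Monotonicity:* $\langle \mathcal A(u)-\mathcal A(v),u-v\rangle\ge0$.
- *Lipschitz continuity:* $\|\mathcal A(u)-\mathcal A(v)\|\le L\|u-v\|$.

### 2.2. Restricted Gap Function

Throughout, $\mathcal C\subseteq\mathcal X$ is a compact set containing a solution $x^*$ of (VI). We measure accuracy by

$$\operatorname{Gap}_{\mathcal C}(x)=\sup_{u\in\mathcal C}\langle \mathcal A(u),x-u\rangle .$$

Taking $u=x^*$ shows that $\operatorname{Gap}_{\mathcal C}\ge0$ on $\mathcal X$. In [1], $\mathcal C$ is also convex and contains a neighborhood of $x^*$. We need neither assumption.

### 2.3. Overview of the Methods

We write $x_t$ for the base state and $y_t$ for the leading state, which are $x^{(t)}$ and $x^{(t+1/2)}$ in [1]. Starting from $x_1,y_0\in\mathcal X$, both methods iterate

$$y_t=\Pi\big(x_t-\gamma_t\mathcal A(z_t)\big),\qquad x_{t+1}=\Pi\big(x_t-\gamma_t\mathcal A(y_t)\big),$$

with $z_t=x_t$ for (EG) and $z_t=y_{t-1}$ for (OGDA). Put $\delta_t=\|x_{t+1}-y_t\|$. All we use about the point $z_t\in\mathcal X$ is that

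$$\|z_t-x_t\|\le\delta_{t-1}, \tag{1}$$

which holds for both methods.

## 3. Last-Iterate Rates for (EG)/(OGDA)

### 3.1. Constant Step Sizes

First suppose that $L$ is known, and take

$$\gamma_t\equiv\gamma,\qquad 0<\gamma\le \frac1{4L}. \tag{Constant}$$

This contains the range $\gamma\le1/(\sqrt{32}\,L)$ of [1].

**Theorem 1.** *Let $x_t,y_t$ be the iterates of (EG) or (OGDA) under (Constant). Then*

$$\lim_{T\to\infty}\sqrt T\,\operatorname{Gap}_{\mathcal C}(x_T)=\lim_{T\to\infty}\sqrt T\,\operatorname{Gap}_{\mathcal C}(y_T)=0 \tag{2}$$

*and*

$$\liminf_{T\to\infty}\sqrt{T\log T}\,\operatorname{Gap}_{\mathcal C}(x_T)=\liminf_{T\to\infty}\sqrt{T\log T}\,\operatorname{Gap}_{\mathcal C}(y_T)=0. \tag{3}$$

### 3.2. Adaptive Step Sizes

The second policy of [1] needs no knowledge of $L$. For arbitrary $\gamma_0>0$ and $q>0$, let

$$\gamma_t=\Big(\gamma_0+\sum_{j=1}^{t-1}j\,\delta_j^2\Big)^{-q}. \tag{Adapt}$$

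Theorem 4 of [1] takes $q=1/2$, and the appendix of [1] allows any $q>0$.

**Theorem 2.** *Let $x_t,y_t$ be the iterates of (EG) or (OGDA) under (Adapt). Then (2) and (3) hold.*

The two theorems are proved together in Appendices B–D. We first derive the one-step regret inequality (Proposition 4). We then evaluate it at $x^*$ and at $x_t$, which gives two recursions with the same error term (Proposition 5). Summing them produces a non-increasing summable bound on the squared residual (Proposition 6), and the rates follow.

## 4. Conclusions

The inequality behind the classical averaged-iterate analysis of EG and OGDA also gives their last-iterate rates. Since the choice of method enters only through (1), the proof also covers any rule that switches between the two methods during a run.

## Appendix A. Further related work

Tran-Dinh and Nguyen-Trung [14] give a unified elementary analysis of a constant-step family that contains EG and OGDA. Shen and Kılınç-Karzan [13] obtain $o(1/\sqrt T)$ for EG under other adaptive rules. These works and [15] go beyond our setting in other directions, including composite problems, locally Lipschitz operators and larger steps for EG. We know of no proof other than that of [1] covering all cases of Theorems 1 and 2.

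The following ingredients of our proof come from earlier work.

- Proposition 4 is the standard one-step estimate [9, 10, 12].
- The plan of proving that a squared residual is both summable and decreasing, with a correction term for OGDA, is that of [3, 7, 8]. Olivier's theorem (Lemma 8) turns these properties into a little-$o$ rate in [13, 15].
- The quantity $\rho_t/\gamma_t$ below is the *extragradient residual* of [13]; see also [14].
- The case distinction on whether the adaptive step tends to zero is from [1]. Adding the tail of an error series to a potential is a standard device for quasi-Fejér sequences.
- In convex minimization, evaluating one inequality both at a solution and at the current iterate is the usual analysis of the proximal gradient method [2].

For EG, the term $2\langle F(x),x-y\rangle-a_t^2$ in (9) below is $2\gamma_t$ times Fukushima's regularized gap function [5]. For constant-step EG, our decrease estimate is therefore a close relative of those in [3, 4, 15], and we do not claim it as a new fact. Our contribution is to derive it from the regret inequality, which gives a single short proof for both methods and both policies.

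## Appendix B. Preliminaries

Under either policy, $\gamma_t$ is positive and non-increasing. When $t$ is fixed we abbreviate

$$x=x_t,\quad y=y_t,\quad z=z_t,\quad x^+=x_{t+1},\quad F=\gamma_t\mathcal A .$$

The operator $F$ is monotone and $\lambda_t$-Lipschitz, where $\lambda_t=\gamma_tL$. Besides $\delta_t=\|x^+-y\|$, we use

$$a_t=\|x-y\|,\qquad \rho_t=\|x-x^++F(x^+)-F(y)\| .$$

If $w=\Pi(x-g)$ and $u\in\mathcal X$, then $\langle x-g-w,\,u-w\rangle\le0$. Equivalently,

$$2\langle g,w-u\rangle\le2\langle x-w,w-u\rangle=\|x-u\|^2-\|x-w\|^2-\|w-u\|^2. \tag{4}$$

The residual $\rho_{t-1}$ bounds the violation of (VI) at $x_t$.

**Proposition 3.** *For all $t\ge2$ and $u\in\mathcal X$,*

$$\gamma_t\langle \mathcal A(x_t),x_t-u\rangle\le\rho_{t-1}\|x_t-u\|. \tag{5}$$

**Proof.** At any iteration $t\ge1$, inequality (4) with $(g,w)=(F(y),x^+)$ gives

$$\langle F(x^+),x^+-u\rangle\le\langle x-x^++F(x^+)-F(y),\,x^+-u\rangle\le\rho_t\|x^+-u\|.$$

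Multiply by $\gamma_{t+1}/\gamma_t\in(0,1]$ and shift the index. ∎

## Appendix C. Analysis

### C.1. The regret inequality and its two comparators

**Proposition 4.** *Let $t\ge2$ and $\varepsilon_t=\frac12\delta_{t-1}^2-(1-2\lambda_t^2)\delta_t^2$. For every $u\in\mathcal X$,*

$$\|x^+-u\|^2+2\langle F(y),x^+-u\rangle+2\langle F(x),y-x^+\rangle\le\|x-u\|^2-a_t^2+\varepsilon_t. \tag{6}$$

**Proof.** Apply (4) to the triples $(g,w,u)=(F(y),x^+,u)$ and $(F(z),y,x^+)$, and add:

$$\|x^+-u\|^2+2\langle F(y),x^+-u\rangle+2\langle F(z),y-x^+\rangle\le\|x-u\|^2-a_t^2-\delta_t^2 .$$

By (1), replacing $F(z)$ with $F(x)$ increases the left side by at most $2\lambda_t\delta_{t-1}\delta_t\le\frac12\delta_{t-1}^2+2\lambda_t^2\delta_t^2$. ∎

For $t\ge1$, define

$$E_t=\|x_{t+1}-x^*\|^2+\tfrac12\delta_t^2,\qquad R_t=\rho_t^2+\tfrac12\delta_t^2,\qquad \eta_t=\max\{4\lambda_t^2-\tfrac14,\,0\}\,\delta_t^2 .$$

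The error $\eta_t$ vanishes whenever $\gamma_t\le1/(4L)$.

**Proposition 5.** *For all $t\ge2$,*

$$E_t+\tfrac14\delta_t^2+\tfrac12a_t^2\le E_{t-1}+\eta_t, \tag{7}$$

$$R_t+\tfrac14\delta_t^2\le R_{t-1}+\eta_t. \tag{8}$$

**Proof.** *Take $u=x^*$ in (6).* Monotonicity and (VI) give $\langle F(y),y-x^*\rangle\ge\langle F(x^*),y-x^*\rangle\ge0$. So the two inner-product terms in (6) add up to at least

$$2\langle F(x)-F(y),y-x^+\rangle\ge-2\lambda_ta_t\delta_t\ge-\tfrac12a_t^2-2\lambda_t^2\delta_t^2 .$$

Hence

$$\|x^+-x^*\|^2+\tfrac12a_t^2\le\|x-x^*\|^2+\varepsilon_t+2\lambda_t^2\delta_t^2 .$$

*Take $u=x$ in (6).* With $d=x-x^+$ we have $y-x^+=d-(x-y)$, so (6) reads

$$\|d\|^2+2\langle F(x)-F(y),d\rangle\le2\langle F(x),x-y\rangle-a_t^2+\varepsilon_t. \tag{9}$$

By (5), the right side is at most $2\rho_{t-1}a_t-a_t^2+\varepsilon_t\le\rho_{t-1}^2+\varepsilon_t$. By monotonicity, $\langle F(x),d\rangle\ge\langle F(x^+),d\rangle$, so the left side is at least

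$$\|d\|^2+2\langle F(x^+)-F(y),d\rangle=\rho_t^2-\|F(x^+)-F(y)\|^2\ge\rho_t^2-\lambda_t^2\delta_t^2 .$$

Hence

$$\rho_t^2\le\rho_{t-1}^2+\varepsilon_t+\lambda_t^2\delta_t^2 .$$

Both (7) and (8) now follow from $\varepsilon_t+2\lambda_t^2\delta_t^2\le\frac12\delta_{t-1}^2-\frac34\delta_t^2+\eta_t$. ∎

### C.2. Constant and adaptive step sizes

**Proposition 6.** *Under (Constant) or (Adapt):*

1. *the sequence $(x_t)$ is bounded;*
2. *$R_t\le H_t$ for some non-increasing summable sequence $(H_t)_{t\ge1}$;*
3. *$\gamma_\infty:=\inf_t\gamma_t>0$.*

**Proof.** We first check that

$$\sum_t t\,\eta_t<\infty. \tag{10}$$

Under (Constant), every $\eta_t$ is zero. Under (Adapt), if $\sum_tt\delta_t^2<\infty$, then (10) follows from $\eta_t\le4\lambda_1^2\delta_t^2$. Otherwise $\gamma_t\to0$, so $\eta_t=0$ for all large $t$, and (10) holds again.

*Claim 1.* Summing (7) and using (10) shows that $(E_t)$ is bounded and that $\sum_t(a_t^2+\delta_t^2)<\infty$. In particular $(x_t)$ is bounded.

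*Claim 2.* The triangle inequality gives $\rho_t\le a_t+(1+\lambda_1)\delta_t$, so $\sum_tR_t<\infty$. Put

$$H_t=R_t+\sum_{s>t}\eta_s .$$

Then $\sum_tH_t\le\sum_tR_t+\sum_ss\,\eta_s<\infty$. Moreover, (8) says exactly that

$$\tfrac14\delta_t^2\le H_{t-1}-H_t\qquad(t\ge2), \tag{11}$$

so $(H_t)$ is non-increasing.

*Claim 3.* This is clear under (Constant). Under (Adapt), telescoping (11) gives

$$\sum_{t\ge2}(t-1)\,\delta_t^2=\sum_{s\ge1}\sum_{t>s}\delta_t^2\le4\sum_{s\ge1}H_s<\infty .$$

Thus $\sum_tt\delta_t^2<\infty$, which means $\gamma_\infty>0$. ∎

**Proof of Theorems 1 and 2.** The constants

$$D=\sup_{t\ge1,\ u\in\mathcal C}\|x_t-u\|,\qquad M=\max_{u\in\mathcal C}\|\mathcal A(u)\|$$

are finite, by Proposition 6 and compactness of $\mathcal C$. For $T\ge2$, monotonicity and (5) give

$$0\le\operatorname{Gap}_{\mathcal C}(x_T)\le\sup_{u\in\mathcal C}\langle \mathcal A(x_T),x_T-u\rangle\le\frac D{\gamma_\infty}\sqrt{H_{T-1}} .$$

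The function $\operatorname{Gap}_{\mathcal C}$ is a supremum of $M$-Lipschitz affine functions, so it is $M$-Lipschitz. Since $\delta_T^2\le2H_T$,

$$0\le\operatorname{Gap}_{\mathcal C}(y_T)\le\operatorname{Gap}_{\mathcal C}(x_{T+1})+M\delta_T\le K\sqrt{H_T},\qquad K=\frac D{\gamma_\infty}+\sqrt2\,M .$$

Both squared gaps are therefore at most $h_T=K^2H_{T-1}$, which is non-increasing and summable. Lemma 8 gives (2) and (3). ∎

**Remark 7.** The rates of [1] for the tangent residual $r(x)=\min_{\zeta\in\mathcal N_{\mathcal X}(x)}\|\mathcal A(x)+\zeta\|$ follow as well. The vector $x-F(y)-x^+$ lies in the normal cone $\mathcal N_{\mathcal X}(x^+)$, so $r(x_{t+1})\le\rho_t/\gamma_t\le\sqrt{H_t}/\gamma_\infty$.

## Appendix D. Auxiliary lemma

The first claim below is Olivier's classical theorem on series.

**Lemma 8.** *If $(h_T)_{T\ge2}$ is non-negative, non-increasing and summable, then $Th_T\to0$ and $\liminf_{T\to\infty}(T\log T)\,h_T=0$.*

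**Proof.** We have $\frac T2h_T\le\sum_{T/2<t\le T}h_t\to0$. If the lower limit were positive, then $h_T\ge c/(T\log T)$ for some $c>0$ and all large $T$, contradicting summability. ∎
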